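\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\zo}{\{0,1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Rpub}{\mathrm{R}^{\rightarrow,\mathsf{pub}}}
\newcommand{\Rpriv}{\mathrm{R}^{\rightarrow}}
\newcommand{\SCDP}{\mathrm{SCDP}}
\newcommand{\PRDim}{\mathrm{PRDim}}
\newcommand{\DRDim}{\mathrm{DRDim}}
\newcommand{\LDim}{\mathrm{LDim}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Thr}{\mathsf{Thr}}

\title{Differentially Private Learning and One-Way Communication\\
via Direct Reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
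Feldman and Xiao proved that $\SCDP(C)$, the number of examples needed to PAC
learn a class $C$ with pure differential privacy, is within a constant factor of
the public-coin one-way communication complexity of evaluating concepts from $C$.
They deduced that $\SCDP(C)$ is at least of the order of Littlestone's dimension.
We give short proofs of both results, starting from the definitions.
\begin{itemize}
\item A learner gives a protocol. The public coins run the learner on a dummy
sample, and Alice chooses among the outputs by an explicit rule. The rule is
analyzed by taking one derivative.
\item A protocol gives a learner. The analysis computes one expectation and
needs no generalization bound.
\item The bound by Littlestone's dimension needs neither reduction. It holds
because a fixed hypothesis makes a binomial number of mistakes on a random branch
of a mistake tree.
\end{itemize}
We also recover the inequalities of Feldman and Xiao between communication and
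the two representation dimensions, with the same parameters.
\end{abstract}

\section{Introduction}

A learning algorithm is differentially private \cite{DMNS} if replacing one
training example changes the distribution of its output only slightly.
Kasiviswanathan et al.\ \cite{KLNRS} showed that $O(\log|C|)$ examples suffice to
PAC learn a finite class $C$ under this constraint. Without it, the sample
complexity is of the order of the VC dimension, which may be far smaller. This
raised the problem of determining the private sample complexity $\SCDP(C)$.

Beimel, Kasiviswanathan and Nissim \cite{BKN} improved the upper bound by
replacing $C$ with a smaller set of hypotheses that approximates it under every
distribution. The logarithm of the least size of such a set is the deterministic
representation dimension $\DRDim(C)$. Beimel, Nissim and Stemmer \cite{BNS}
allowed the set to be random, and proved that the resulting dimension $\PRDim(C)$
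is $\Theta(\SCDP(C))$.

Feldman and Xiao \cite{FX} then identified both dimensions with the cost of a
communication problem \cite{KNR}. Alice holds $f\in C$, Bob holds a point $x$, and
Bob must output $f(x)$ after receiving one message from Alice. Write $\Rpub(C)$
for the cost with public coins and $\Rpriv(C)$ for the cost with private coins.
Their main theorem is the following.

\begin{theorem}[\cite{FX}]\label{thm:main}
For every concept class $C$ we have $\SCDP(C)=\Theta(\Rpub(C))$. Moreover,
$\PRDim(C)=\Theta(\Rpub(C))$ and $\DRDim(C)=\Theta(\Rpriv(C))$.
\end{theorem}

Their principal application is a lower bound in terms of Littlestone's dimension
\cite{Lit}. It shows that the VC dimension does not control $\SCDP$.

\begin{theorem}[\cite{FX}]\label{thm:ldim-intro}
For every concept class $C$ we have $\SCDP(C)=\Omega(\LDim(C))$.
\end{theorem}

\subsection{Our results}

We give simpler proofs of these two theorems. No result of \cite{FX} or
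\cite{BNS} is assumed.

The known route from a learner to a protocol has four steps. The learner is
turned into a probabilistic representation. The representation is turned into a
separate protocol for each distribution on the inputs. Yao's principle \cite{Yao}
then supplies a worst-case protocol, whose error is finally reduced by
repetition. We write the worst-case protocol down directly.
\begin{quote}
The public coins run the learner repeatedly on a fixed dummy sample, producing
$h_1,h_2,\dots$. Alice accepts each $h_i$ with probability
$\max\{0,\frac3{10}-\err_{f,\D}(h_i)\}$ and sends the first accepted index $i$.
Bob outputs $h_i(x)$.
\end{quote}
Here $\err_{f,\D}$ is the error with respect to $f$ under a distribution $\D$.
Alice takes the $\D$ that minimizes the mean square of her acceptance
probability. Shifting mass toward $x$ cannot decrease this mean square, and it
follows at once that the accepted hypothesis errs on $x$ with probability at most
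$3/10$.

The known route from a protocol to a learner again builds a representation. It
then combines the utility guarantee of the exponential mechanism with a
generalization bound. We run the exponential mechanism on Bob's responses to a
random message, and bound its failure probability in a single calculation, valid
for all values of the accuracy and confidence parameters.

In \cite{FX}, Theorem~\ref{thm:ldim-intro} rests on Theorem~\ref{thm:main}, a
reduction from the augmented index problem, and an information-theoretic lower
bound for that problem. Our proof, in Section~\ref{sec:ldim}, is one paragraph
long and uses none of these. It gives $\SCDP(C)\ge\LDim(C)/8-1/3$.

The derivative computation (Lemma~\ref{lem:tilt}) implies the finite minimax
theorem, so duality is still present in our argument. It is proved here, in a
form that tells Alice what to do. For the statements about $\PRDim$ and $\DRDim$
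taken alone, the original proof is about as short as ours if the minimax theorem
is granted. The saving is in the statements about $\SCDP$.

\subsection{Related work}

Running a private learner on a dummy sample, as in \eqref{eq:dummy} below, is an
idea of Beimel, Nissim and Stemmer \cite[Lemma~3.15]{BNS}. The shortest account
of their characterization that we know is the sketch by Dharangutte and Sanyal
\cite[Section~2.1]{DS}. Like ours, it works with a single distribution over
hypotheses and uses it as the base measure of the exponential mechanism
\cite{MT}. It invokes the utility theorem for that mechanism and the
generalization theorem for private algorithms, and it does not treat
communication. Our estimate of a numerator and a denominator in their place
follows the classical proof of posterior consistency \cite{Sch}.

The sum of squared positive parts was used as a potential for zero-sum games by
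Brown and von Neumann \cite{BvN}, and the corresponding weights are those of
regret matching \cite{HM}. Sending the index of an accepted public sample is a
standard device in communication complexity; see \cite{HJMR,ADJ}. Our contribution
is to apply these devices directly to the output distribution of the learner.

Random branches of a mistake tree are a standard source of lower bounds in online
learning; see, e.g., \cite{BPS}. Two works subsequent to \cite{FX} give other
routes from pure privacy to Littlestone's dimension. Gonen, Hazan and Moran
\cite{GHM} build an online learner by running multiplicative weights on the
outputs from a dummy sample. Alon, Moran, Schefler and Yehudayoff \cite{AMSY}
observe that the branches form a clique in their contradiction graph, and relate
fractional cliques to privacy through boosted representations. The proof in
Section~\ref{sec:ldim} can be read as an error-tolerant form of their
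observation, which makes boosting unnecessary.

Feldman and Xiao also use lines over a finite field to separate pure private
learning from online learning and from approximate private learning. We do not
revisit these results. Short second-moment arguments for the lower bound for
lines appear in \cite{DS,YDL}.

\section{Preliminaries}

We write $\log$ for the binary logarithm and $u_+=\max\{u,0\}$. The domain $X$ is
finite, as is implicit in the minimax arguments of \cite{FX}.
Appendix~\ref{app:infinite} removes this assumption from
Theorems~\ref{thm:main} and~\ref{thm:ldim-intro}.

\subsection{Learning model}

A hypothesis is any function $h:X\to\zo$, and a concept class $C$ is a nonempty
set of such functions. For a distribution $\D$ on $X$, put
$\err_{f,\D}(h)=\Pr_{x\sim\D}[h(x)\ne f(x)]$. An algorithm $A$
\emph{$(\eps,\delta)$-learns} $C$ from $n$ examples if, for all $f\in C$ and all
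$\D$,
\[
\Pr[\err_{f,\D}(A(S))\le\eps]\ge1-\delta ,
\]
where $S$ consists of $n$ independent examples $(x,f(x))$ with $x\sim\D$. The
output need not belong to $C$.

\subsection{Differentially Private Learning}

The algorithm is \emph{$\alpha$-private} if
$\Pr[A(S)\in T]\le e^\alpha\Pr[A(S')\in T]$ for every set $T$ and all
$S,S'\in(X\times\zo)^n$ that differ in one entry. The least $n$ for which an
$\alpha$-private algorithm $(\eps,\delta)$-learns $C$ is
$\SCDP_{\alpha,\eps,\delta}(C)$, and $\SCDP=\SCDP_{1,1/4,1/4}$.

Let $A$ be such an algorithm. Fix any $S_0\in(X\times\zo)^n$, and let $P$ be the
distribution of $A(S_0)$. Every sample $S$ is at most $n$ replacements away from
$S_0$, so $P(T)\ge e^{-\alpha n}\Pr[A(S)\in T]$. Averaging over $S$ gives
\begin{equation}\label{eq:dummy}
\Pr_{h\sim P}[\err_{f,\D}(h)\le\eps]\ \ge\ (1-\delta)e^{-\alpha n}
\qquad\text{for all $f\in C$ and all $\D$.}
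\end{equation}

\subsection{Representation Dimension}

A random nonempty set $H$ of hypotheses \emph{$(\eps,\delta)$-represents} $C$ if,
for all $f\in C$ and all $\D$, with probability at least $1-\delta$ some $h\in H$
has $\err_{f,\D}(h)\le\eps$. The dimension $\PRDim_{\eps,\delta}(C)$ is the least
$\log N$ for which there is such an $H$ with $|H|\le N$ always. The dimension
$\DRDim_\eps(C)$ is defined in the same way, with $H$ fixed and $\delta=0$.
Omitted subscripts equal $1/4$.

\subsection{Communication Complexity}

A one-way protocol for $C$ has \emph{error} $\eta$ if, for all $f\in C$ and
$x\in X$, Bob outputs $f(x)$ with probability at least $1-\eta$. Its cost is
$\log N$, where $N$ is the number of possible messages; as in \cite{FX}, we ignore
rounding to whole bits. The least cost is $\Rpub_\eta(C)$ if the players share
their coins, and $\Rpriv_\eta(C)$ if their coins are independent. Private coins
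can always be treated as part of the shared ones. An omitted subscript equals
$1/3$.

If a protocol has error $\eta<1/2$, the majority of $k$ independent runs errs with
probability at most $2^k(\eta(1-\eta))^{k/2}$. So in either model all constant
errors in $(0,1/2)$ give the same cost up to a constant factor. Likewise,
$\Rpub_\eta(C)=O(\Rpub(C)\log(1/\eta))$ for $\eta\le1/3$.

\subsection{Littlestone's Dimension}

A \emph{mistake tree} of depth $d$ is a complete binary tree with a point
$x_v\in X$ at each internal node $v$ and a concept $c_\ell\in C$ at each of its
$2^d$ leaves $\ell$. For every ancestor $v$ of $\ell$, the value $c_\ell(x_v)$ must
be $0$ if the path to $\ell$ turns left at $v$, and $1$ if it turns right. The
largest depth of a mistake tree is $\LDim(C)$.

\section{Equivalence between private learning and communication complexity}

The first assertion of Theorem~\ref{thm:main} comes from two explicit bounds.

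\begin{theorem}\label{thm:equiv}
Let $C$ be a concept class, $\alpha\in(0,1]$ and $\eps,\delta\in(0,1)$. Then:
\begin{enumerate}
\item[(a)] $\Rpub(C)\le\alpha\log e\cdot\SCDP_{\alpha,1/4,1/4}(C)+7$.
\item[(b)] $\displaystyle\SCDP_{\alpha,\eps,\delta}(C)\le
\Bigl\lceil\frac{6}{\alpha\eps}
\Bigl(\Rpub_{\eps/3}(C)\ln2+\ln\frac1\delta\Bigr)\Bigr\rceil$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:eps} adds the dependence on $\eps$ to part (a).

\subsection{From a learner to a protocol}

For a function $L:X\to[0,1]$, write $L(\D)=\E_{x\sim\D}L(x)$.

\begin{lemma}\label{lem:tilt}
Let $L$ be drawn at random from a finite set of functions $X\to[0,1]$, and let
$\theta\in\mathbb{R}$. There is a distribution $\D$ on $X$ such that the random
variable $a=(\theta-L(\D))_+$ satisfies
\[
\E[a\,L(x)]\le\theta\,\E[a]\qquad\text{for every }x\in X .
\]
\end{lemma}

\begin{proof}
Choose $\D$ to minimize the continuous function $\E[(\theta-L(\D))_+^2]$. Given
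$x$, replace $\D$ by $(1-t)\D+t\mathbf{1}_x$, where $\mathbf{1}_x$ is the point
mass at $x$. The derivative of $u_+^2$ is $2u_+$, so the derivative of our
function at $t=0$ is $2\,\E[a\,(L(\D)-L(x))]$. It is nonnegative by minimality.
Since $a=0$ unless $L(\D)<\theta$, we get
$\E[a\,L(x)]\le\E[a\,L(\D)]\le\theta\,\E[a]$.
\end{proof}

\begin{lemma}\label{lem:protocol}
Let $P$ be a distribution on hypotheses with
$\Pr_{h\sim P}[\err_{f,\D}(h)\le1/4]\ge p>0$ for all $f\in C$ and all $\D$. Then
$\Rpub(C)\le\log(71/p)$.
\end{lemma}

\begin{proof}
The public coins draw $h_1,\dots,h_N$ independently from $P$, where
$N=\lceil70/p\rceil$. Given $f$, Alice takes $\D$ from Lemma~\ref{lem:tilt},
applied with $\theta=3/10$ and $L(x)=\mathbf{1}[h(x)\ne f(x)]$ for $h\sim P$. She
accepts each $h_i$ independently with probability
$a(h_i)=(3/10-\err_{f,\D}(h_i))_+$. She sends the first accepted index $i$, or
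$i=1$ if there is none. Bob outputs $h_i(x)$.

A hypothesis of error at most $1/4$ has $a(h)\ge1/20$, so $\E[a]\ge p/20$. Hence
Alice accepts nothing with probability at most $(1-p/20)^N\le e^{-3.5}<1/30$.
Given that she accepts something, the hypothesis she names equals $h$ with
probability $P(h)a(h)/\E[a]$. Bob then errs with probability
$\E[a\,L(x)]/\E[a]\le3/10$, whatever $x$ is. The total error is less than
$1/30+3/10=1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(a)]
Let $n=\SCDP_{\alpha,1/4,1/4}(C)$. By \eqref{eq:dummy}, Lemma~\ref{lem:protocol}
applies with $p=\frac34e^{-\alpha n}$, and $71\cdot\frac43<2^7$.
\end{proof}

\subsection{From a protocol to a learner}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(b)]
Take a public-coin protocol with $N$ messages and error $\eps/3$. Let
$h_{r,\sigma}(x)$ be Bob's output on coins $r$, message $\sigma$ and input $x$.
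Let $P$ be the distribution of $h_{r,\sigma}$ when $\sigma$ is uniform and
independent of $r$. Put $\lambda=\alpha/2$, and let $m_S(h)$ be the number of
examples in $S$ that $h$ mislabels. The learner outputs $h$ with probability
\[
\frac{P(h)\,e^{-\lambda m_S(h)}}{Z(S)},\qquad\text{where }
Z(S)=\E_{h\sim P}\,e^{-\lambda m_S(h)} .
\]
Replacing one example changes the numerator and the denominator by a factor of at
most $e^\lambda$ each. So the learner is $\alpha$-private.

Let $S$ be any $n$ examples labeled by some $f\in C$. For every $r$, the uniform
message $\sigma$ equals Alice's message on input $f$ with probability $1/N$. Given
this event, $h_{r,\sigma}$ makes at most $\eps n/3$ mistakes on $S$ in
expectation. Jensen's inequality therefore gives
\[
Z(S)\ge e^{-\lambda\eps n/3}/N .
\]
Now draw the points of $S$ independently from $\D$. If $\err_{f,\D}(h)>\eps$, then
\[
\E_S\,e^{-\lambda m_S(h)}
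=\bigl(1-(1-e^{-\lambda})\,\err_{f,\D}(h)\bigr)^n\le e^{-2\lambda\eps n/3},
\]
because $1-e^{-\lambda}\ge\lambda/(1+\lambda)\ge2\lambda/3$. By the last two
displays, such an $h$ is output with probability at most
$P(h)\cdot Ne^{-\lambda\eps n/3}$. Summing over $h$, the learner fails with
probability at most $Ne^{-\alpha\eps n/6}$. This is at most $\delta$ when
$n\ge\frac6{\alpha\eps}\ln\frac N\delta$.
\end{proof}

This proves $\SCDP(C)=\Theta(\Rpub(C))$. Indeed, take $\alpha=1$ and
$\eps=\delta=1/4$, and use $\Rpub_{1/12}(C)=O(\Rpub(C))$. The additive constants
can be absorbed, since both quantities are $0$ when $|C|=1$ and both are at least
$1$ otherwise.

\subsection{Representation dimensions}

The argument so far has not used representations. We now obtain the inequalities
of \cite[Section~3]{FX} with their original parameters. The lower bounds both
follow from Lemma~\ref{lem:tilt}. For the upper bounds we repeat the averaging
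arguments of \cite{FX}.

\begin{theorem}\label{thm:rep}
For every class $C$, $\eps\in[0,1/2]$ and $\delta\in[0,1]$,
\[
\Rpub_{\eps+\delta-\eps\delta}(C)\le\PRDim_{\eps,\delta}(C)\le\Rpub_{\eps\delta}(C)
\qquad\text{and}\qquad
\Rpriv_{\eps}(C)\le\DRDim_\eps(C)\le\Rpriv_{\eps/2}(C).
\]
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Suppose that $H$ $(\eps,\delta)$-represents $C$. Put
$\eta=(1-\delta)\eps+\delta$ and fix $f\in C$. A \emph{selector} $s$ picks a member
$s(H)$ of each possible set $H$; there are finitely many selectors. Let
$L_s(x)=\Pr_H[s(H)(x)\ne f(x)]$. For every $\D$, the selector that picks a member
of least error has $L_s(\D)\le\eta$. So in Lemma~\ref{lem:tilt}, applied to $L_s$
for a uniform $s$ and any $\theta>\eta$, we have $\E[a]>0$. Weighting by $a$ gives a
distribution on selectors under which $\E_sL_s(x)\le\theta$ for all $x$. A limit
point of these distributions as $\theta\downarrow\eta$ satisfies the same bound
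with $\eta$.

Alice draws $s$ from this limit privately, and the public coins draw $H$. She
sends the position of $s(H)$ in $H$, and Bob evaluates that hypothesis. The error
is at most $\eta$. If $H$ is fixed and $\delta=0$, then $\eta=\eps$ and no public
coins are used.

\emph{Upper bounds.} Given a public-coin protocol of error $\eps\delta$, draw $r$
and let $H=\{h_{r,\sigma}\}_\sigma$. For any $f$ and $\D$, the member named by Alice
has expected error at most $\eps\delta$. By Markov's inequality, its error exceeds
$\eps$ with probability at most $\delta$.

Given a private-coin protocol of error $\eps/2$, let $h_\sigma(x)$ be Bob's more
likely output on $(\sigma,x)$, and let $H=\{h_\sigma\}_\sigma$. Whenever
$h_\sigma(x)$ is wrong, Bob is wrong with probability at least $1/2$. So for any
$f$ and $\D$ the member named by Alice has expected error at most $\eps$, and some
member has error at most $\eps$.
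\end{proof}

For $\eps=\delta=1/4$, the four protocol errors are $7/16$, $1/16$, $1/4$ and $1/8$.
All lie in $(0,1/2)$, so the proof of Theorem~\ref{thm:main} is complete.

\section{Lower Bounds via Littlestone's Dimension}\label{sec:ldim}

This section depends only on \eqref{eq:dummy}. Let
$\Ent(\eps)=\eps\log\frac1\eps+(1-\eps)\log\frac1{1-\eps}$. Recall that for
$\eps<1/2$, at most $2^{\Ent(\eps)d}$ strings in $\zo^d$ have at most $\eps d$ ones.
(Each has probability at least $2^{-\Ent(\eps)d}$ under independent bits of mean
$\eps$.)

\begin{theorem}\label{thm:ldim}
Suppose that $C$ has a mistake tree of depth $d\ge1$, and that an $\alpha$-private
algorithm $(\eps,\delta)$-learns $C$ from $n$ examples, where $0<\eps<1/2$. Then
\[
e^{\alpha n}\ge(1-\delta)\,2^{(1-\Ent(\eps))d}.
\]
\end{theorem}

\begin{proof}
Walk from the root to a leaf $\ell$ by tossing $d$ fair coins. Let $\D_\ell$ be the
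distribution of $x_v$ for a uniformly chosen internal node $v$ of this path. Fix a
hypothesis $h$. When the walk reaches $v$, the value $h(x_v)$ is already
determined, while $c_\ell(x_v)$ is the next coin. So the number of mistakes of $h$
along the path is binomial with parameters $d$ and $1/2$, and
\[
\Pr_\ell[\err_{c_\ell,\D_\ell}(h)\le\eps]\le2^{-(1-\Ent(\eps))d}.
\]
Average this over $h\sim P$. By \eqref{eq:dummy}, applied to each leaf, the left
side becomes at least $(1-\delta)e^{-\alpha n}$.
\end{proof}

Since $(1-\Ent(1/4))\ln2>1/8$ and $\ln(4/3)<1/3$, we get
$\SCDP(C)\ge\LDim(C)/8-1/3$. Also $\SCDP(C)\ge1$ whenever $\LDim(C)\ge1$. This
proves Theorem~\ref{thm:ldim-intro}.

\subsection{Applications}

Let $\Thr_b$ be the class of thresholds $x\mapsto\mathbf{1}[x\ge z]$, where
$x,z\in\{0,\dots,2^b-1\}$. Its VC dimension is $1$, and binary search for $z$ is a
mistake tree of depth $b$. Hence $\SCDP(\Thr_b)\ge b/8-1/3$, which is the
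separation of private from non-private learning obtained in \cite{FX}. Their bound
$\Rpub(C)=\Omega(\LDim(C))$ follows by combining Theorems~\ref{thm:main}
and~\ref{thm:ldim-intro}.

\section{Conclusions and Open Problems}

Both directions of the equivalence reweight a distribution on hypotheses that is
produced without looking at the input. Alice reweights the learner's response to a
dummy sample, and the learner reweights Bob's response to a random message.

For constant $\delta$, the bounds of Theorem~\ref{thm:equiv}(b) and
Theorem~\ref{thm:eps} may differ by a factor of order $\log(1/\eps)$, as do the
bounds quoted in \cite{FX}. We do not know whether some communication measure
determines $\SCDP_{\alpha,\eps,\delta}$ up to a constant factor uniformly in $\eps$.

\begin{thebibliography}{99}
\small

\bibitem{AMSY} N.~Alon, S.~Moran, H.~Schefler and A.~Yehudayoff. A unified
characterization of private learnability via graph theory. arXiv:2304.03996.

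\bibitem{ADJ} S.~Arunachalam, J.~F. Doriguello and R.~Jain. A note on the partition
bound for one-way classical communication complexity. arXiv:2302.10431.

\bibitem{BKN} A.~Beimel, S.~P. Kasiviswanathan and K.~Nissim. Bounds on the sample
complexity for private learning and private data release. In \emph{TCC}, 2010.

\bibitem{BNS} A.~Beimel, K.~Nissim and U.~Stemmer. Characterizing the sample
complexity of private learners. In \emph{ITCS}, 2013. Lemma numbers refer to
arXiv:1402.2224.

\bibitem{BPS} S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online
learning. In \emph{COLT}, 2009.

\bibitem{BvN} G.~W. Brown and J.~von Neumann. Solutions of games by differential
equations. In \emph{Contributions to the Theory of Games I}, Princeton University
Press, 1950.

\bibitem{DS} P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC
learning. arXiv:2612.50950.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to
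sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FX} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially
private learning via communication complexity. \emph{SIAM J. Comput.},
44(6):1740--1764, 2015. arXiv:1402.6278.

\bibitem{GHM} A.~Gonen, E.~Hazan and S.~Moran. Private learning implies online
learning: an efficient reduction. In \emph{NeurIPS}, 2019. arXiv:1905.11311.

\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan. The
communication complexity of correlation. In \emph{CCC}, 2007.

\bibitem{HM} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to
correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem{KLNRS} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova and
A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3):793--826,
2011.

\bibitem{KNR} I.~Kremer, N.~Nisan and D.~Ron. On randomized one-round communication
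complexity. \emph{Computational Complexity}, 8(1):21--49, 1999.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a
new linear-threshold algorithm. \emph{Machine Learning}, 2(4):285--318, 1988.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{Sch} L.~Schwartz. On Bayes procedures. \emph{Z.
Wahrscheinlichkeitstheorie verw. Gebiete}, 4:10--26, 1965.

\bibitem{Yao} A.~C.-C. Yao. Probabilistic computations: toward a unified measure of
complexity. In \emph{FOCS}, 1977.

\bibitem{YDL} H.~Yu, B.~Deng and X.~Liu. Neighborhood growth and the sample
complexity of differentially private learning. arXiv:2612.50893.

\end{thebibliography}

\appendix

\section{Improving Dependence on $\eps$ in Theorem~\ref{thm:equiv}(a)}
\label{app:eps}

We dilute the input distribution with a dummy point, as in
\cite[Lemma~3.16]{BNS}.

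\begin{theorem}\label{thm:eps}
For $\alpha\in(0,1]$ and $\eps,\delta\in(0,1/4]$, we have
$\Rpub(C)\le12\,\alpha\eps\cdot\SCDP_{\alpha,\eps,\delta}(C)+8$.
\end{theorem}

\begin{proof}
Let $A$ be an $\alpha$-private algorithm that $(\eps,\delta)$-learns $C$ from $n$
examples. Fix $x_0\in X$, and for $y\in\zo$ let $S_y$ consist of $n$ copies of
$(x_0,y)$. Given $f$ and $\D$, put $T=\{h:\err_{f,\D}(h)\le1/4\}$. Draw the points
of $S$ from the mixture $(1-4\eps)\mathbf{1}_{x_0}+4\eps\D$, and label them by $f$.
A hypothesis of error at most $\eps$ under the mixture lies in $T$.

Let $K$ be the number of points drawn from the component $\D$. Then $S$ differs
from $S_{f(x_0)}$ in at most $K$ entries, so
\[
\tfrac34\le\Pr[A(S)\in T]\le\E[e^{\alpha K}]\cdot\Pr[A(S_{f(x_0)})\in T].
\]
Here $\E[e^{\alpha K}]=(1+4\eps(e^\alpha-1))^n\le e^{8\alpha\eps n}$. Thus
Lemma~\ref{lem:protocol} applies to the distribution of $A(S_y)$ for a uniform bit
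$y$, with $p=\frac38e^{-8\alpha\eps n}$. Finally,
$\log(71/p)\le12\alpha\eps n+8$.
\end{proof}

\section{Infinite Domains}\label{app:infinite}

Let $X$ be infinite. Make the usual measurability assumptions on learners,
protocols and representations, and read sums over hypotheses as integrals. The
proofs of \eqref{eq:dummy}, Theorem~\ref{thm:equiv}(b), Theorem~\ref{thm:ldim} and
the upper bounds of Theorem~\ref{thm:rep} are unchanged.

In Lemma~\ref{lem:tilt}, allow any random $L:X\to[0,1]$, fix $t\in(0,1)$, and choose
$\D$ within $t^2$ of the infimum over finitely supported distributions. Compare
$\D$ with $(1-t)\D+t\mathbf{1}_x$, using $(u+v)_+^2\le(u_++v)^2$. This gives
$-t^2\le2t\,\E[a\,(L(\D)-L(x))]+t^2$, and hence
\[
\E[a\,L(x)]\le\theta\,\E[a]+t\qquad\text{for every }x\in X .
\]
The error in Lemma~\ref{lem:protocol} grows by at most $20t/p$, so it stays below
$1/3$ for small $t$. Theorems~\ref{thm:equiv}(a) and~\ref{thm:eps} follow as before.

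Applying Lemma~\ref{lem:protocol} to a uniform member of a random representation
gives $\Rpub(C)\le\PRDim(C)+7$, and $\PRDim(C)\ge1$ when $|C|\ge2$. For a fixed
finite representation $H$ and a fixed $f$, identify the points on which $f$ and
every member of $H$ take the same values. This leaves a finite domain, so the proof
of $\Rpriv_\eps(C)\le\DRDim_\eps(C)$ applies. Theorems~\ref{thm:main}
and~\ref{thm:ldim-intro} therefore hold over $X$.

\end{document}
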